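# Sharp lower bounds for nonexact oracle inequalities with an $\ell_1$ criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lecué and Mendelson proved that for the $L_q$-loss, $q\ge2$, regularization by $\|\beta\|_1^q$ satisfies a nonexact oracle inequality with residual $(1+\|\beta\|_1^q)/n$, up to logarithms. We determine how far procedures that output a linear function can improve this. For bounded data, leading constant $1+\epsilon$ and confidence $1-e^{-x}$, a residual of order $\Delta(1+\|\beta\|_1^q)$ is attainable, where $\Delta=(\epsilon^{-1}\log(1+\epsilon d)+x)/n$. It cannot be improved at any radius $r\ge1$ with $r^q\Delta\le\epsilon$. A subexponential envelope changes $\Delta$ to $\Delta\log(e+1/\Delta)$. These statements assume $x\ge2$, $1/d\le\epsilon\le1$, $d\ge\max(2,\log n)$ and, for the unbounded lower bound, $n\ge\epsilon^{-3}\log(1+\epsilon d)$.

For large $n$ and $n\le d\le e^{\sqrt n}$, $\ell_1$-regularization misses the optimal noise-free rate by a factor of at least order $\log n$, however it is tuned. For bounded data, the exponent $q$ and the need to know $x$ both disappear if the output may be nonlinear. We also find the minimax excess risk of linear predictors for the square loss on a Euclidean ball with bounded data.

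## 1. Introduction and main results

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ have law $P$, let the data be $n$ independent copies of $(X,Y)$, and fix $q\ge2$. The risk of a function $f$ is $R(f)=\mathbb E|Y-f(X)|^q$. We write $R(\beta)$ for the risk of $\langle\cdot,\beta\rangle$, $R_n(\beta)$ for its empirical version, and $R_r^*=\min_{\|\beta\|_1\le r}R(\beta)$.

A *procedure* maps the data to a function, possibly using extra randomness. It is *proper* if its output is $\langle\cdot,\hat\beta\rangle$ for some $\hat\beta\in\mathbb R^d$. The norm of $\hat\beta$ is not restricted.

Put $W=\max(|Y|,\|X\|_\infty)$ and consider the classes
$$\mathcal P_\infty=\{P:W\le1\text{ a.s.}\},\qquad \mathcal P_\psi=\{P:\mathbb E\exp(W^q)\le4\}.$$
Up to scaling, $\mathcal P_\psi$ is the class studied by Lecué and Mendelson [9, Theorem C]. They showed that for a suitable $\lambda$, a minimizer of $R_n(\beta)+\lambda\|\beta\|_1^q$ satisfies, with probability at least $1-e^{-x}$,
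$$R(\hat\beta)\le\inf_{\beta\in\mathbb R^d}\Big((1+\epsilon)R(\beta)+\rho\,(1+\|\beta\|_1^q)\Big),\tag{1.1}$$
where $\rho$ is of order
$$\frac{(\log n)^{4-2/q}(\log d)^2(x+\log n)}{\epsilon^2n}.\tag{1.2}$$
Nothing is assumed about the correlations of the design.

We examine three features of this result: the size of $\rho$, the exponent $q$, and the dependence of the estimator on $x$. Throughout, $n\ge2$, $d\ge2$ and $x\ge2$, and positive constants $c,C$ depend only on $q$.

### 1.1. The optimal residual term

Let $\mathcal P$ be one of the two classes. Set $\phi(u)=u$ if $\mathcal P=\mathcal P_\infty$, and $\phi(u)=u\log(e+1/u)$ if $\mathcal P=\mathcal P_\psi$. Define
$$H_\epsilon=\frac{\log(1+\epsilon d)}{\epsilon},\qquad \Delta_\epsilon=\phi\Big(\frac{H_\epsilon+x}{n}\Big).$$

**Theorem A.** *Let $r\ge1$ and let $\hat\beta$ be any proper procedure. It may depend on all the parameters, including $r$.*

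1. *There are $P\in\mathcal P$ and a vector $\beta^*$ with two nonzero coordinates and $\|\beta^*\|_1=r$, such that $Y=\langle X,\beta^*\rangle$ a.s. and, with probability greater than $e^{-x}$,*
$$R(\hat\beta)\ge c\min\Big\{1,\ r^q\phi\Big(\frac{\log d+x}{n}\Big)\Big\}.$$
2. *Let $1/d\le\epsilon\le1$. If $\mathcal P=\mathcal P_\psi$, assume also that $n\ge H_\epsilon/\epsilon^2$. There is $P\in\mathcal P$ such that, with probability greater than $e^{-x}$,*
$$R(\hat\beta)\ge(1+\epsilon)R_r^*+c\min\{\epsilon,\ r^q\Delta_\epsilon\}.$$

The first part has no noise, so it applies to every leading constant. The next theorem shows that one procedure matches the second part at all radii.

**Theorem B.** *Let $1/d\le\epsilon\le1$ and $d\ge\log n$. There is a proper procedure, depending on $\epsilon$, $x$ and $\mathcal P$, that for every $P\in\mathcal P$ satisfies (1.1) with $\rho=C\Delta_\epsilon$, with probability at least $1-e^{-x}$.*

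Let $\rho^*(r)$ be the infimum of those $\rho$ for which some proper procedure guarantees $R(\hat\beta)\le(1+\epsilon)R^*_r+\rho$ with probability at least $1-e^{-x}$ on all of $\mathcal P$. Under the assumptions of Theorems A(2) and B, for every $r\ge1$,
$$\rho^*(r)\sim\max_{\epsilon\le\delta\le1}\min\{\delta,\ r^q\Delta_\delta\}.\tag{1.3}$$
For bounded data, the right side depends on $n$ and $r$ only through $n/r^q$. Compared with (1.2), one power of $1/\epsilon$ remains, and it does not multiply $x$. One logarithm of the dimension remains, and the envelope costs one further logarithm.

The closest earlier results concern $q=2$. For bounded data, $r=1$ and small $\epsilon$, (1.3) is the rate of convex aggregation of Tsybakov [16]. Our packing argument is the usual one for that problem; see also [13]. Shamir [14] used rare inputs to prove a lower bound of order $\min(1,r^2/n)$ for proper procedures.

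On the upper side, for bounded data and a known radius, exponentiated gradient gives the residual $r^2\log d/(\epsilon n)$ in expectation [7, 15]. The proof of Theorem B combines the multiplicative update of [3, 5], an online-to-batch argument in the spirit of [18], Maurey's empirical method [12], and a variant of $Q$-aggregation [10]. The procedure enumerates $d^{O(q/\epsilon)}$ vectors and is not meant to be practical.

### 1.2. $\ell_1$-regularization

The estimator of [9] cannot be used in Theorem B. Call $\hat\beta$ *undominated* if no $\beta$ satisfies $R_n(\beta)\le R_n(\hat\beta)$ and $\|\beta\|_1\le\|\hat\beta\|_1$ with at least one strict inequality. Every minimizer of $R_n(\beta)+h(\|\beta\|_1)$ with $h$ strictly increasing is undominated, even if $h$ depends on the data and on $P$. So is every interpolator of minimal $\ell_1$-norm.

**Theorem C.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $n\le d\le e^{\sqrt n}$ and $r\ge1$. There are $P\in\mathcal P$ and a vector $\beta^*$ with one nonzero coordinate and $\|\beta^*\|_1=r$, such that $Y=\langle X,\beta^*\rangle$ a.s. and, with probability at least $1/2$, every undominated $\hat\beta$ satisfies*
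$$R(\hat\beta)\ge c\min\Big\{1,\ \frac{r^q(\log n)^\alpha\log d}{n}\Big\}.$$
*Here $\alpha=1$ for $\mathcal P_\infty$ and $\alpha=2$ for $\mathcal P_\psi$.*

On the same problem, Theorem B with $\epsilon=1$ and $x=2$ gives the risk bound $Cr^q(\log n)^{\alpha-1}(\log d)/n$. We do not determine the exact worst-case residual of $\ell_1$-regularization.

The extra logarithm comes from coupon collecting. This mechanism also underlies lower bounds for consistent classifiers [1] and for AdaBoost [6], and a related logarithm occurs for subsampled Hadamard matrices [2]. Theorem C covers the whole regularization path and every way of breaking ties.

### 1.3. Proper and improper procedures

In [9], the exponent $q$ is explained by the complexity of the $\ell_1$-balls. For bounded data, it is in fact a cost of returning a linear function. The same is true of the need to know $x$.

**Theorem D.**

1. *Let $x\le n$, $a>0$ and $B\ge1$. Suppose that a proper procedure satisfies*
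$$\mathbb P\Big(R(\hat\beta)\le\frac{a(1+\|\beta^*\|_1^q)}n\Big)\ge\frac34,\qquad \mathbb P\big(R(\hat\beta)\le B\big)\ge1-e^{-x}$$
*whenever $P\in\mathcal P_\infty$ and $Y=\langle X,\beta^*\rangle$ a.s. Then $aB\ge cx$. In particular, if a single proper procedure satisfies (1.1) on $\mathcal P_\infty$ with $\epsilon\le1$ and $\rho=\Gamma x/n$ for all $2\le x\le n$, then $\Gamma\ge c\sqrt n$.*
2. *Let $1/d\le\epsilon\le1$ and $d\ge\log n$. There is a procedure $\hat f$, not depending on $x$, such that for every $P\in\mathcal P_\infty$ and every $x\ge2$, with probability at least $1-e^{-x}$,*
$$R(\hat f)\le\inf_{\beta\in\mathbb R^d}\Big((1+\epsilon)R(\beta)+C\,\frac{H_\epsilon+x}{n}\,(1+\|\beta\|_1^2)\Big).$$

Thus a proper procedure that satisfies (1.1) at all confidence levels, with $\rho$ linear in $x$, has a slow rate. This resembles the obstruction to confidence-free mean estimation in [4], but here the data are bounded and noise-free. The advantage of nonlinear predictors for the square loss was demonstrated in [17, 11].

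Our construction also applies to exact inequalities. Take $q=2$, $|Y|\le1$, $\|X\|_2\le1$ and a Euclidean ball of radius $r\ge1$. Theorem 7.1 shows that the minimax excess risk of proper procedures is of order $\min\{1,r/\sqrt n,r^2d/n\}$. The lower bound of [14] has $r^2+d$ in place of $r^2d$.

We write $a\lesssim b$ for $a\le Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$. We often use that $\phi$ is increasing, $\phi(u)\ge u$, and $\phi(au)\ge\min(a,1)\phi(u)$ for $a>0$. Also, $H_\epsilon$ decreases in $\epsilon$, so $H_\epsilon\ge\log(1+d)$ for $\epsilon\le1$.

## 2. Preliminaries to the proofs

### 2.1. Hiding a regression problem in rare inputs

The output $Y$ is small, but a coordinate of $X$ can act as a large output once its coefficient is forced to be large. We force this with one frequent observation.

Let $(U,V)\in[-1,1]^{d-1}\times[-1,1]$ have law $Q$, and put $L_Q(w)=\mathbb E|V-\langle U,w\rangle|^q$. Given $r\ge1$ and $u>0$, define $b,p,\kappa$ by
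$$b^q=\frac{\phi(u)}{2u},\qquad p=\min\Big\{u,\frac1{4r^qb^q}\Big\},\qquad\kappa=pr^qb^q=\min\Big\{\frac{r^q\phi(u)}2,\frac14\Big\}.$$
Since $b^q\ge1/2$, we have $p\le1/2$. Let $P_Q$ be the law of
$$(X,Y)=\begin{cases}\big((1/r,0),\,1/2\big)&\text{with probability }1-p,\\ \big(b(-V,U),\,0\big)&\text{with probability }p.\end{cases}$$
Observations of the second kind are called *rare*. Write $\beta=\frac r2(t,w)$ with $t\in\mathbb R$ and $w\in\mathbb R^{d-1}$. Set $\omega(\beta)=w/t$ if $t\neq0$, and $\omega(\beta)=0$ otherwise.

**Lemma 2.1.** *One has $P_Q\in\mathcal P$. Suppose that $w^*$ minimizes $L_Q$ on $\mathbb R^{d-1}$ and $\|w^*\|_1\le1$. Then $R^*_r=\min_{\mathbb R^d}R\le2^{-q}\kappa$. Moreover, for $0<\gamma\le1$,*
$$L_Q(\omega(\beta))\ge L_Q(w^*)+\gamma\quad\Longrightarrow\quad R(\beta)\ge R^*_r+4^{-q}\kappa\gamma.$$
*The same holds with $\|\cdot\|_2$ in place of $\|\cdot\|_1$, both in the assumption and in the definition of $R_r^*$.*

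*Proof.* For $\mathcal P_\infty$ we have $b\le1$. For $\mathcal P_\psi$, since $p\le\min(u,1/2)$,
$$\mathbb E e^{W^q}\le e+p\sqrt{e+1/u}\le e+\sqrt{e/4+1/2}<4.$$
The risk is given by
$$2^qR(\beta)=(1-p)|1-t|^q+\kappa\,\mathbb E|tV-\langle U,w\rangle|^q.$$
For $z\ge0$, let $G(z)=\min_t\big((1-p)|1-t|^q+z|t|^q\big)$. This function is nondecreasing and at most $\min(z,1-p)$. The minimum is attained at some $t_z\in[0,1]$.

For every $\beta$, including those with $t=0$,
$$2^qR(\beta)\ge G\big(\kappa L_Q(\omega(\beta))\big).$$
Put $z=\kappa L_Q(w^*)\le\kappa L_Q(0)\le\kappa$. The vector $\frac r2(t_z,t_zw^*)$ has norm at most $r$ and risk $2^{-q}G(z)$. It is therefore a global minimizer, which proves the claim about $R_r^*$.

Now let $z'=z+\kappa\gamma\le1/2\le1-p$. The strictly convex function defining $G(z')$ has a nonpositive derivative at $t=1/2$, so $t_{z'}\ge1/2$. Hence
$$G(z')-G(z)\ge(z'-z)t_{z'}^q\ge2^{-q}\kappa\gamma.\qquad\square$$

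### 2.2. A family of noisy problems

We use the following form of the Gilbert–Varshamov bound.

**Lemma 2.2.** *Let $24\le k\le D$ be integers. There is a set $\mathcal Z\subset\{-1,0,1\}^D$ of vectors with exactly $k$ nonzero coordinates such that $\|z-z'\|_2^2\ge k/2$ for distinct $z,z'\in\mathcal Z$, and*
$$|\mathcal Z|\ge16,\qquad\log|\mathcal Z|\ge\frac k{12}\log\Big(1+\frac{D+1}k\Big).$$

*Proof.* Take $k$ disjoint blocks of $m=\lfloor D/k\rfloor$ coordinates and place one signed unit vector in each block. The resulting vectors are words of length $k$ over $2m$ letters.

By Chernoff's bound, the proportion of words within Hamming distance $k/4$ of a given word is at most $\exp(-k\,\mathrm{kl}(\frac34,\frac1{2m}))$, where $\mathrm{kl}$ is the Bernoulli relative entropy. This entropy exceeds $0.13$ if $m=1$, and exceeds $\frac34\log(2m)-0.57$ if $m\ge2$. In both cases it is at least $\frac16\log(2m)$.

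A greedy choice gives at least $(2m)^{k/6}$ words at mutual Hamming distances at least $k/4$. Different letters are at squared Euclidean distance at least $2$. Finally, $2m\ge\max\{2,(D+1)/k\}$, so $(2m)^2\ge1+(D+1)/k$. $\square$

**Lemma 2.3.** *Fix the law of $U$ and write $\|w\|_U^2=\mathbb E\langle U,w\rangle^2$. Let $k\ge1$, and let $\mathcal W$ be a finite set with $|\mathcal W|\ge16$ such that, for all distinct $w,w'\in\mathcal W$,*
$$|\langle U,w\rangle|\le\frac1{2q}\ \text{a.s.},\qquad\|w\|_U^2\le\frac1{4q^2k},\qquad\|w-w'\|_U^2\ge\frac1{8q^2k}.$$
*Let $u=k\log|\mathcal W|/n$. For every proper procedure there are $w^*\in\mathcal W$ and a law $Q$, with the given marginal for $U$, such that $w^*$ minimizes $L_Q$ and, under $P_Q$, with probability at least $1/2$,*
$$L_Q(\omega(\hat\beta))\ge L_Q(w^*)+\frac1{512k}.$$

*Proof.* For $w\in\mathcal W$, put $f=\langle U,w\rangle$. Define $Q_w$ by letting $V=\pm1$ with conditional probabilities $\pi_\pm$ proportional to $(1\pm f)^{q-1}$. Then
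$$|\pi_+-\pi_-|=\tanh\big((q-1)\operatorname{artanh}|f|\big)\le(q-1)|f|\le\tfrac12.$$
The conditional risk $a\mapsto\pi_+|1-a|^q+\pi_-|1+a|^q$ has derivative zero at $a=f$. Its second derivative is at least $q(q-1)/4$ everywhere, because $\pi_\pm\ge1/4$ and $\max_\pm|1\pm a|\ge1$. Thus, for all $v$,
$$L_{Q_w}(v)-L_{Q_w}(w)\ge\frac{q^2}{16}\|v-w\|_U^2.\tag{2.1}$$

Under $Q_0$, let $V$ be a fair sign independent of $U$. Bounding relative entropy by the $\chi^2$-divergence gives
$$\mathrm{KL}(P_{Q_w}^{\otimes n}\,\|\,P_{Q_0}^{\otimes n})=np\,\mathrm{KL}(Q_w\|Q_0)\le nu\,q^2\|w\|_U^2\le\tfrac14\log|\mathcal W|.$$
By Fano's inequality, every estimator of $w$ errs, for some $w^*\in\mathcal W$, with probability at least $1-\frac14-\frac{\log2}{\log|\mathcal W|}\ge\frac12$.

Apply this to a point of $\mathcal W$ nearest to $\omega(\hat\beta)$. An error implies $\|\omega(\hat\beta)-w^*\|_U^2\ge1/(32q^2k)$, and (2.1) completes the proof. $\square$

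### 2.3. A multiplicative form of Maurey's argument

Replacing a vector of the $\ell_1$-ball by an average of $k$ random vertices usually adds a term of order $1/k$ to the risk. If the loss is linearized first, this term is multiplied by the risk. It can then be moved into the leading constant.

**Proposition 2.4.** *Let $1/d\le\epsilon\le1$ and let $r\ge1$ be an integer. From $m$ observations one can construct a vector $\bar\beta_r$ with $\|\bar\beta_r\|_1\le r$ and a function $\bar f_r$ with values in $[-1,1]$ that have the following property. For $P\in\mathcal P_\infty$ and $y>0$, each of the inequalities*
$$R(\bar\beta_r)\le(1+\epsilon)R_r^*+Cr^q\frac{H_\epsilon+y}m,\qquad R(\bar f_r)\le(1+\epsilon)R_r^*+Cr^2\frac{H_\epsilon+y}m$$
*holds with probability at least $1-e^{-y}$. The constructions do not depend on $y$.*

*Proof.* Let $g=q|a-Y|^{q-2}(a-Y)$ and $z=g(a-a')$. Convexity of $s\mapsto s^{q/2}$ gives
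$$|a'-Y|^q\ge|a-Y|^q-z+\tfrac q2|a-Y|^{q-2}(a-a')^2.$$
Consequently, for every real $a'$,
$$|a-Y|^q\le S\quad\Longrightarrow\quad|a-Y|^q-|a'-Y|^q\le z-\frac{z^2}{2qS}.\tag{2.2}$$

Put $k_0=\lceil q/\epsilon\rceil$. We run one algorithm with two choices of a map $T$, an integer $k$ and a step size $\eta$.

* For $\bar\beta_r$, the map $T$ is the identity, $k=k_0$ and $\eta^{-1}=4q(1+r)^q$.
* For $\bar f_r$, the map $T$ is the projection onto $[-1,1]$, $k=rk_0$ and $\eta^{-1}=8q2^qr$.

Let $\mathcal N$ be the set of vectors $\frac rk(v_1+\dots+v_k)$ with $v_l\in\{0,\pm e_1,\dots,\pm e_d\}$. Since $k\ge1/\epsilon$ and $\epsilon d\ge1$,
$$\log|\mathcal N|\le\log\binom{2d+k}k\le k\log\big(e(1+2d/k)\big)\lesssim\frac k{k_0}H_\epsilon.\tag{2.3}$$

Give each $v\in\mathcal N$ weight $1$. At step $i$, let $\beta_i$ be the weighted mean of $\mathcal N$, and set
$$f_i=T\langle\cdot,\beta_i\rangle,\qquad g_i=q|f_i(X_i)-Y_i|^{q-2}(f_i(X_i)-Y_i),\qquad z_i(v)=g_i\langle X_i,\beta_i-v\rangle.$$
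Then multiply the weight of $v$ by $1+\eta z_i(v)$. In both cases $|\eta z_i(v)|\le1/2$, so the weights stay positive. The weighted mean of $z_i$ is zero, so the total weight stays equal to $|\mathcal N|$. Therefore
$$\sum_{i\le m}\log(1+\eta z_i(v))\le\log|\mathcal N|\qquad\text{for all }v\in\mathcal N.\tag{2.4}$$

Let $\beta$ attain $R^*_r$. Draw $v_1,\dots,v_k$ independently, equal to $\operatorname{sign}(\beta^{(j)})e_j$ with probability $|\beta^{(j)}|/r$ and to $0$ otherwise, where $\beta^{(j)}$ are the coordinates of $\beta$. Let $\nu$ be the law of the resulting point of $\mathcal N$. Then
$$\mathbb E_\nu z_i=z_i(\beta),\qquad\mathbb E_\nu z_i^2\le z_i(\beta)^2+g_i^2r^2/k.$$
Write $\mathbb E_{i-1}$ for expectation given the first $i-1$ observations, and put
$$\xi_i=\mathbb E_\nu\log(1+\eta z_i),\qquad\mu_i=\mathbb E_{i-1}\big[z_i(\beta)-2\eta z_i(\beta)^2-2\eta g_i^2r^2/k\big].$$
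For $s\ge-1/2$ we have $(1+s)^{-1}\le1-s+2s^2$. With Jensen's inequality this gives
$$\mathbb E_{i-1}e^{-\xi_i}\le\mathbb E_{i-1}\mathbb E_\nu(1+\eta z_i)^{-1}\le1-\eta\mu_i\le e^{-\eta\mu_i}.$$
Thus $\mathbb E\exp\sum_i(\eta\mu_i-\xi_i)\le1$. By Markov's inequality and (2.4), with probability at least $1-e^{-y}$,
$$\sum_{i\le m}\mu_i\le\eta^{-1}(\log|\mathcal N|+y).\tag{2.5}$$

We claim that in both cases
$$\mu_i\ge(1-\epsilon/2)R(f_i)-R(\beta).\tag{2.6}$$
Write $\ell_i=|f_i(X_i)-Y_i|^q$. In the first case, $g_i^2\le q^2(1+r)^{q-2}\ell_i$, and so $2\eta g_i^2r^2/k\le\epsilon\ell_i/2$. Now (2.2) with $S=(1+r)^q$ gives (2.6).

In the second case, $g_i^2\le q^22^{q-2}\ell_i$, and again $2\eta g_i^2r^2/k\le\epsilon\ell_i/2$. Decompose $z_i(\beta)=z+h$, where
$$z=g_i\big(f_i(X_i)-\langle X_i,\beta\rangle\big),\qquad h=g_i\big(\langle X_i,\beta_i\rangle-f_i(X_i)\big).$$
Since $|Y_i|\le1$, we have $0\le h\le q2^{q-1}r$. Hence
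$$z_i(\beta)-2\eta z_i(\beta)^2\ge z-4\eta z^2+h(1-4\eta h)\ge z-\frac{z^2}{2q2^q}.$$
So (2.2) with $S=2^q$ gives (2.6).

Let $\bar\beta_r$ be the average of the $\beta_i$ in the first case, and let $\bar f_r$ be the average of the $f_i$ in the second. The proposition follows from (2.3), (2.5), (2.6), the convexity of $R$, and $(1-\epsilon/2)^{-1}\le1+\epsilon$. $\square$

### 2.4. Aggregation of functions with different ranges

Let $f_0,\dots,f_J$ be fixed functions whose losses $\ell_j=|Y-f_j(X)|^q$ satisfy $\ell_j\le s_j$ a.s., where $s_j>0$. Put
$$D_{ij}=\frac{\ell_i+\ell_j}2-\Big|Y-\frac{f_i(X)+f_j(X)}2\Big|^q.$$
Let $P_m$ denote the empirical mean over $m$ observations. Let $\theta$ minimize, over probability vectors,
$$\sum_i\theta_i(P_m\ell_i+\lambda s_i)-\frac14\sum_{i,l}\theta_i\theta_lP_mD_{il}.$$
Set $\hat f=\sum_i\theta_if_i$ and $\hat s=\sum_i\theta_is_i$.

**Lemma 2.5.** *If $\lambda\ge70y/m$, then with probability at least $1-2(J+1)^2e^{-y}$,*
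$$R(\hat f)+\tfrac12\lambda\hat s\le\min_j\big(R(f_j)+\tfrac32\lambda s_j\big).$$

*Proof.* Fix $i,j$ and put $s=s_i+s_j$. Since $a\mapsto|Y-a|^{q/2}$ is convex, $D_{ij}\ge\frac14(\sqrt{\ell_i}-\sqrt{\ell_j})^2$. Thus
$$0\le D_{ij}\le s/2,\qquad(\ell_i-\ell_j)^2\le8sD_{ij}.$$
Let $\xi$ be a function and $\mu>0$ a number with $\mu|\xi|\le1$. The bound $e^{-a}\le1-a+a^2$ on $[-1,1]$ and Markov's inequality show that, with probability at least $1-e^{-y}$,
$$P\xi-\mu P\xi^2\le P_m\xi+y/(\mu m).$$
Apply this to $\xi=\ell_i-\ell_j+D_{ij}/2$, for which $\xi^2\le17sD_{ij}$, with $\mu=1/(34s)$. Apply it also to $\xi=-D_{ij}$ with $\mu=2/s$. With the stated probability, for all $i,j$,
$$P(\ell_i-\ell_j)\le P_m\big(\ell_i-\ell_j+\tfrac12D_{ij}\big)+\frac{34(s_i+s_j)y}m,\qquad\tfrac12P_mD_{ij}\le PD_{ij}+\frac{(s_i+s_j)y}{4m}.$$

At $\theta$, the derivative of the objective toward the $j$th vertex is nonnegative. This means that
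$$\sum_i\theta_iP_m\big(\ell_i-\ell_j+\tfrac12D_{ij}\big)-\frac12\sum_{i,l}\theta_i\theta_lP_mD_{il}\le\lambda(s_j-\hat s).$$
Finally, $\hat f=\sum_{i,l}\theta_i\theta_l(f_i+f_l)/2$. By convexity and the preceding inequalities,
$$R(\hat f)-R(f_j)\le\sum_i\theta_iP(\ell_i-\ell_j)-\sum_{i,l}\theta_i\theta_lPD_{il}\le\lambda(s_j-\hat s)+\frac{35(\hat s+s_j)y}m.$$
Since $35y/m\le\lambda/2$, the lemma follows. $\square$

## 3. Proof of Theorem A

**Part (1).** Let $U$ be uniform on $\{-1,1\}^{d-1}$. Choose $w^*$ uniformly among the $2(d-1)$ vectors $\pm e_j$, and let $V=\langle U,w^*\rangle$. Use the construction of Section 2.1 with $u=(\log d+x)/(8n)$. Then $Y=\langle X,\beta^*\rangle$ for $\beta^*=\frac r2(1,w^*)$.

Say that the procedure *fails* if $\|\omega(\hat\beta)-w^*\|_2\ge1/\sqrt2$. Since $L_Q(w)\ge\|w-w^*\|_2^q$, Lemma 2.1 shows that failure implies $R(\hat\beta)\ge4^{-q}2^{-q/2}\kappa$. This is the required bound, so it remains to estimate the probability of failure.

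Let $M$ be the number of rare observations. Condition on their positions, on their vectors $U$, and on the internal randomness of the procedure. All of these are independent of $w^*$. The data are then determined by $M$ signs, so $\omega(\hat\beta)$ takes at most $2^M$ values. Each value avoids failure for at most one $w^*$. If $M<\log_2d$, then $2^M\le d-1$, and the conditional probability of failure is at least $1/2$.

If $\log d\ge x$, then $\mathbb EM\le\frac14\log d$. By Markov's inequality, failure has probability at least $3/8>e^{-x}$.

If $\log d<x$, then $np\le x/4$ and $\mathbb P(M=0)\ge e^{-2np}\ge e^{-x/2}$. Failure has probability at least $\frac12e^{-x/2}>e^{-x}$.

In both cases, some fixed $w^*$ has failure probability greater than $e^{-x}$.

**Part (2).** Put $k=\lfloor2^{-q-10}/\epsilon\rfloor$. If $k<24$, then $H_\epsilon\lesssim\log d$, and part (1) suffices. It also suffices if $H_\epsilon\le x$. So assume that $k\ge24$ and $H_\epsilon>x$. Note that $k\le d-1$, since $\epsilon\ge1/d$.

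Keep $U$ uniform on the cube. Take $\mathcal Z$ from Lemma 2.2 with $D=d-1$, and let $\mathcal W=\mathcal Z/(2qk)$. This set lies in the unit $\ell_1$-ball and satisfies the assumptions of Lemma 2.3. Moreover,
$$u=\frac{k\log|\mathcal W|}n\gtrsim\frac{H_\epsilon}{\epsilon n}.$$
Let $\gamma=1/(512k)$, so that $\epsilon\le2^{-q-1}\gamma$. By Lemmas 2.1 and 2.3, for some $Q$, with probability at least $1/2$,
$$R(\hat\beta)-(1+\epsilon)R^*_r\ge4^{-q}\kappa\gamma-\epsilon2^{-q}\kappa\ge\tfrac12\,4^{-q}\kappa\gamma\gtrsim\min\Big\{\epsilon,\ r^q\epsilon\,\phi\Big(\frac{H_\epsilon}{\epsilon n}\Big)\Big\}.$$

For $\mathcal P_\infty$, we have $\epsilon\phi(H_\epsilon/(\epsilon n))=\phi(H_\epsilon/n)$. For $\mathcal P_\psi$, the assumption on $n$ gives $\epsilon n/H_\epsilon\ge\sqrt{n/H_\epsilon}$, and therefore $\epsilon\phi(H_\epsilon/(\epsilon n))\ge\frac12\phi(H_\epsilon/n)$. Finally, $H_\epsilon>x$ implies $\phi(H_\epsilon/n)\ge\Delta_\epsilon/2$. $\square$

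## 4. Proof of Theorem B

Put $A=H_\epsilon+x$, $y=3A$, $m=\lfloor n/2\rfloor$ and $J=\lceil\log_2n\rceil$. Since $d\ge\log n$, we have $J+1\le2(1+d)\le2e^{H_\epsilon}$. Hence
$$\big(1+2(J+1)^2\big)e^{-y}\le e^{-x}.\tag{4.1}$$

On both classes, $R(0)\le\log4$ and $\Delta_\epsilon\ge2/n$. If $\rho\ge\Delta_\epsilon$, comparison with $\beta=0$ shows that the infimum in (1.1) is attained at a deterministic $\beta$ with $\|\beta\|_1\le n$. It therefore suffices to prove the inequality, with probability at least $1-e^{-x}$, for each fixed such $\beta$.

**Bounded data.** Use the first $m$ observations to construct the vectors $\bar\beta_{2^j}$, $0\le j\le J$, of Proposition 2.4. Use the next $m$ observations to aggregate them as in Lemma 2.5, with $s_j=(1+2^j)^q$ and $\lambda=70y/m$. The result is a vector $\hat\beta$, and $(1+\|\hat\beta\|_1)^q\le\hat s$ by convexity.

Let $j\ge0$ be minimal with $2^j\ge\|\beta\|_1$, so that $s_j\lesssim1+\|\beta\|_1^q$. Apply Proposition 2.4 at the radius $2^j$, and Lemma 2.5 conditionally on the first $m$ observations. By (4.1), with probability at least $1-e^{-x}$,
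$$R(\hat\beta)+\frac An(1+\|\hat\beta\|_1)^q\le(1+\epsilon)R(\beta)+C\frac An(1+\|\beta\|_1^q).\tag{4.2}$$

**Subexponential envelope.** Let $\Lambda=\log(4(e+n/A))$. Apply the same procedure to the transformed observations
$$\Lambda^{-1/q}(X,Y)\mathbf 1_{\{W^q\le\Lambda\}}.$$
Their law belongs to $\mathcal P_\infty$; denote its risk by $R'$. Since $se^{-s}$ decreases on $[1,\infty)$,
$$\mathbb EW^q\mathbf 1_{\{W^q>\Lambda\}}\le4\Lambda e^{-\Lambda}\le\Lambda A/n.$$
Thus, for every $v\in\mathbb R^d$,
$$\Lambda R'(v)\le R(v)\le\Lambda\Big(R'(v)+\frac An(1+\|v\|_1)^q\Big).$$
Multiply (4.2), written for $R'$, by $\Lambda$. Since $\Lambda A/n\le3\Delta_\epsilon$, the theorem follows. $\square$

**Proof of (1.3).** The assumptions of Theorem A(2) remain true when $\epsilon$ is increased to any $\delta\le1$. This gives the lower bound.

For the upper bound, note that $\Delta_\delta$ is continuous and decreasing in $\delta$. If $r^q\Delta_\epsilon\le\epsilon$, apply Theorem B. If $r^q\Delta_1\ge1$, use $\hat\beta=0$. Otherwise, $r^q\Delta_\delta=\delta$ for some $\delta\in(\epsilon,1)$. Apply Theorem B with this $\delta$ and use $\delta R_r^*\le\delta\log4$. $\square$

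## 5. Proof of Theorem C

In the example, a vector can save $\ell_1$-norm only by predicting a fixed positive total on a set of rare inputs. Minimizing the empirical risk then places this total on the few inputs that were not observed.

**The distribution.** Let $N$ be the largest power of two not exceeding $n^{1/4}$. Let $K$ be the largest even integer not exceeding $\frac12\log d$. Define $p$ by $(1-p)^n=8/N$. For $n\ge n_0$,
$$p\sim\frac{\log n}n,\qquad K\sim\log d,\qquad KNp\le n^{-1/5}\le\frac12,\qquad1+N3^K\le d.$$
Take $b=1$ for $\mathcal P_\infty$, and $b^q=\frac15\log n$ for $\mathcal P_\psi$.

Let $\mathbb G=(\mathbb Z/2\mathbb Z)^{\log_2N}$. One coordinate of $\mathbb R^d$ is labelled $0$. Others are labelled by the pairs $(\chi,\sigma)$, where $\chi$ is a nontrivial character of $\mathbb G$ and $\sigma\in\{-1,0,1\}^K$ has exactly $K/2$ nonzero entries. All remaining coordinates of $X$ vanish.

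The law $P$ has the following atoms.

* For each $(i,j)\in\{1,\dots,K\}\times\mathbb G$, there is a rare atom of mass $p$. It has $Y=0$ and $X=X^{ij}$, where
$$X^{ij}_0=0,\qquad X^{ij}_{\chi,\sigma}=b\,\frac{(N-1)\sigma_i\chi(j)+|\sigma_i|}N.$$
* The remaining mass is on the *anchor*. It has $Y=1/2$, $X_0=1/(2r)$ and $X_{\chi,\sigma}=1/r$.

Then $Y=rX_0$ a.s. We have $W\le b$ on the rare atoms and $W\le1$ on the anchor. In the second case this gives $\mathbb Ee^{W^q}\le e+1$, so $P\in\mathcal P$ in both cases. Nontrivial characters sum to zero, and therefore
$$\sum_{i,j}X^{ij}_{\chi,\sigma}=\frac{bK}2\qquad\text{for every }(\chi,\sigma).\tag{5.1}$$

**The unobserved atoms.** Let $Z_i$ be the number of $j$ for which $(i,j)$ is not observed. Then $\mathbb EZ_i=8$. The indicators in this count are negatively correlated, because $(1-2p)^n\le(1-p)^{2n}$. So $\operatorname{Var}Z_i\le8$, and Chebyshev's inequality gives $\mathbb P(Z_i=0)\le1/8$.

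Two applications of Markov's inequality show that, with probability at least $1/2$,
$$|\{i:Z_i\ge1\}|\ge K/2\qquad\text{and}\qquad\sum_iZ_i\le32K.$$
Work on this event. Choose a set $I$ of $K/2$ indices and an unobserved atom $(i,j_i)$ for each $i\in I$. Put $\sigma^\chi_i=\chi(j_i)\mathbf 1_{\{i\in I\}}$ and
$$\gamma^\circ=\frac1{N-1}\sum_{\chi\ne1}e_{(\chi,\sigma^\chi)}.$$
Then $\|\gamma^\circ\|_1=1$. By orthogonality of characters, $\langle X^{ij},\gamma^\circ\rangle$ equals $b$ if $i\in I$ and $j=j_i$, and is zero otherwise. Its value at the anchor is $1/r$. Thus $\frac r2\gamma^\circ$ interpolates the data.

**The undominated vectors.** Let $\hat\beta=\frac r2\gamma$ be undominated. If the anchor is not observed, then $\hat\beta=0$ and $R(\hat\beta)\ge2^{-q-1}$. Assume that it is observed, and put
$$s=\|\gamma\|_1,\qquad t=\frac{\gamma_0}2+\sum_{\chi,\sigma}\gamma_{\chi,\sigma}\le s-\frac{|\gamma_0|}2.$$
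The loss of $\hat\beta$ at the anchor is $2^{-q}|1-t|^q$.

Comparison with $\frac r2\gamma^\circ$ shows that $s\le1$. The vector $\frac r2s\gamma^\circ$ has the same norm as $\hat\beta$. Its loss is $2^{-q}(1-s)^q$ at the anchor and zero at all observed rare atoms. Since it does not dominate $\hat\beta$, we must have $t=s$, and $\hat\beta$ must predict zero at every observed rare atom. In particular, $\gamma_0=0$ and $\sum\gamma_{\chi,\sigma}=s$.

If $s\le1/2$, the anchor contributes at least $\frac124^{-q}$ to $R(\hat\beta)$. If $s>1/2$, then (5.1) gives
$$\sum_{(i,j)\text{ unobserved}}\langle X^{ij},\hat\beta\rangle=\frac{rsbK}4\ge\frac{rbK}8.$$
This sum has at most $32K$ terms. By Hölder's inequality,
$$R(\hat\beta)\ge32Kp\Big(\frac{rb}{256}\Big)^q\gtrsim\frac{r^qb^q\log n\log d}n.\qquad\square$$

## 6. Proof of Theorem D

**Part (1).** Define $r$ by $r^q=4^{-q}n/(2a)$. If $r<1$, then $aB\ge a>4^{-q}x/2$, as required. Assume that $r\ge1$, and write $\hat\beta=\frac r2(t,w)$.

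Let $P_0$ be the point mass at $(e_1/r,1/2)$. It is noise-free with $\beta^*=\frac r2e_1$. By the first assumption, with probability at least $3/4$,
$$2^{-q}|1-t|^q\le2ar^q/n=4^{-q},$$
and hence $t\ge1/2$. So there is a sign $\tau$ such that $|t+\tau w_1|\ge1/2$ with probability at least $3/8$ under $P_0$.

Now move mass $p=x/(4n)$ to the point $(e_1+\tau e_2,0)$. The new law belongs to $\mathcal P_\infty$ and is noise-free with $\beta^*=\frac r2(e_1-\tau e_2)$. With probability $(1-p)^n\ge e^{-x/2}$, it produces the same sample as $P_0$. Therefore, with probability at least $\frac38e^{-x/2}>e^{-x}$,
$$R(\hat\beta)\ge p(r/4)^q=\frac{16^{-q}x}{8a}.$$
The second assumption forces $aB\ge16^{-q}x/8$.

For the last assertion, (1.1) with $x=2$ allows $a=2\Gamma$. With $x=n$ and $\beta=0$, it allows $B=2+\Gamma$. Thus $\Gamma(2+\Gamma)\gtrsim n$, which implies $\Gamma\gtrsim\sqrt n$.

**Part (2).** Use $m$, $J$ and $y$ from Section 4. Construct the functions $\bar f_{2^j}$, $0\le j\le J$, of Proposition 2.4 from the first $m$ observations. Aggregate them on the next $m$ observations, with $s_j=2^q$ for all $j$.

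The term containing $\lambda$ in the objective is now constant. So $\hat f$ does not depend on $x$, and Lemma 2.5 applies to it with $\lambda=70y/m$ for every $y$.

As in Section 4, the infimum in the statement is attained at some $\beta$ with $\|\beta\|_1\le n$. Let $j\ge0$ be minimal with $2^j\ge\|\beta\|_1$. Proposition 2.4, Lemma 2.5 and (4.1) give, with probability at least $1-e^{-x}$,
$$R(\hat f)\le R(\bar f_{2^j})+\frac{Cy}m\le(1+\epsilon)R(\beta)+C\,\frac{H_\epsilon+x}n(1+\|\beta\|_1^2).\qquad\square$$

**Remark 6.1.** A standard shattering argument shows that no procedure can lower the exponent $2$ in high dimensions. Let $D\le\min(d,r^2)$ be a power of two. Every assignment of signs to the rows of a $D\times D$ Hadamard matrix is realized by some $\beta$ with $\|\beta\|_2=1$, and hence with $\|\beta\|_1\le r$.

Give each row mass $\min\{1/D,1/(4n)\}$, put the rest on $(0,0)$, and choose the signs at random. Each row is unobserved with probability at least $3/4$. Any procedure therefore has loss at least $1$ on an expected fraction of at least $3/8$ of the rows. For some choice of signs, its risk is at least $\frac18\min\{1,D/(4n)\}$ with probability at least $2/7$.

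## 7. Remarks on exact oracle inequalities and on the design

### 7.1. Exact inequalities on a Euclidean ball

Let $q=2$, and let $\mathcal P_2$ be the class of laws with $|Y|\le1$ and $\|X\|_2\le1$. For proper procedures and $r\ge2$, Shamir [14] proved the lower bound $c\min\{1,r/\sqrt n,(r^2+d)/n\}$ on the excess risk over the ball of radius $r$. He conjectured that least squares essentially attains it.

Vaškevičius and Zhivotovskiy [17] refuted the conjecture. For $r\sim\sqrt d$ and large $n$, they showed that constrained least squares can have excess risk at least of order $d^{3/2}/n$, whereas nonlinear predictors attain $d/n$. In this regime, the next theorem gives $d^2/n$ for *every* proper procedure.

**Theorem 7.1.** *Let $q=2$, $d\ge2$ and $r\ge1$. With the infimum taken over proper procedures,*
$$\inf_{\hat\beta}\sup_{P\in\mathcal P_2}\Big(\mathbb ER(\hat\beta)-\min_{\|\beta\|_2\le r}R(\beta)\Big)\sim\min\Big\{1,\ \frac r{\sqrt n},\ \frac{r^2d}n\Big\}.$$

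*Proof.* The upper bounds are known. The zero vector has risk at most $1$. Averaged online gradient descent has expected excess risk at most $C(r^2/n+r/\sqrt n)$ when the optimal risk is at most $1$ [15, Section 3]. For the last term we use the following result from [8]: least squares over a convex subset of a $d$-dimensional space of functions has expected excess risk at most $Cr^2d/n$ if the functions and the output are bounded by $r$.

For the lower bound, use Section 2.1 with $\phi(u)=u$. Then $b^2=1/2$, so $P_Q\in\mathcal P_2$ whenever $\|U\|_2\le1$. By Lemma 2.1, the excess risk in the examples below is nonnegative. Bounds that hold with constant probability therefore give bounds in expectation.

Put $k=\min\{d-1,\lfloor\sqrt n/r\rfloor\}$. If $k<24$, the right side of the theorem is at most $24\min\{1,r^2/n\}$. The two-dimensional example from Theorem A(1), with $x=2$ and padded with zeros, then suffices.

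If $k\ge24$, let $U$ be uniform on $\{e_1,\dots,e_k\}$. Take $\mathcal Z$ from Lemma 2.2 with $D=k$, and let $\mathcal W=\mathcal Z/(2q\sqrt k)$, padded with zeros. This set lies in the Euclidean unit ball and satisfies the assumptions of Lemma 2.3, with $u\gtrsim k^2/n$. By Lemmas 2.1 and 2.3, for some $Q$, with probability at least $1/2$, the excess risk is at least
$$c\min\Big\{\frac{r^2k}n,\frac1k\Big\}=c\,\frac{r^2k}n\gtrsim\min\Big\{\frac{r^2d}n,\frac r{\sqrt n}\Big\}.\qquad\square$$

### 7.2. Well-conditioned designs

The coordinates of the design in Theorem A can have very different variances. In high dimensions this is inessential, provided that the target need not be sparse.

**Proposition 7.2.** *Let $1\le r^q\le n$ and $d\ge(24n)^2$. For every proper procedure there is $P\in\mathcal P_\infty$ with the following properties. The matrix $\mathbb EXX^\top$ has condition number at most $18$. One has $Y=\langle X,\beta^*\rangle$ a.s. with $\|\beta^*\|_1=r$. With probability greater than $e^{-x}$,*
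$$R(\hat\beta)\ge c\min\{1,\ r^q(\log d+x)/n\}.$$

*Proof.* Start with the bounded family from Theorem A(1) in dimension $d'=\lfloor\sqrt d\rfloor$. The moments $\mathbb EX_j^2$ do not depend on $w^*$, and they lie between $pb^2\ge1/(8n)$ and $1$. Only one pair of distinct coordinates has a nonzero mixed moment. After both are normalized in $L_2$, the square of this moment is
$$\frac{pb^2}{(1-p)r^{-2}+pb^2}\le\frac12,$$
because $pb^2r^2\le pr^q\le1/2\le1-p$.

Choose even integers $m_j$ with $1\le m_j\mathbb EX_j^2\le3$. Then $\sum_jm_j\le24nd'\le d$. Replace $X_j$ by the block $(X_j\mathbf 1+\zeta_j)/2\in\mathbb R^{m_j}$. Here the $\zeta_j$ are uniform on the sign vectors with sum zero, and are independent of each other and of $(X,Y)$. Fill the remaining coordinates with independent fair signs divided by $2$, and replace $Y$ by $Y/2$.

Spreading each $\beta_j^*$ evenly over its block gives a noise-free representation with the same $\ell_1$-norm.

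Consider four times the new second moment matrix. It has eigenvalue $m_j/(m_j-1)\in[1,2]$ on the zero-sum vectors of block $j$, and eigenvalue $1$ on the added coordinates. On the span of the normalized block indicators, it acts as $(\sqrt{m_im_j}\,\mathbb EX_iX_j)_{i,j}$. The eigenvalues of this matrix lie in $[1-2^{-1/2},\,3(1+2^{-1/2})]$. The condition number is therefore at most $18$.

Finally, the new sample can be simulated from the old one without knowing $w^*$. A proper procedure for the new problem gives one for the old problem by summing its coefficients over each block. By Jensen's inequality, its risk in the new problem is at least $2^{-q}$ times the risk of these block sums in the old one. The proof of Theorem A(1) now gives the claim, since $\log d'\sim\log d$. $\square$
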